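\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Problem}{Problem}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Ac}{\mathbf{A}_{\rm cross}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Sharp consensus conditions for multilayer networks with a repeated
interaction pattern and two constant time delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider multilayer networks whose links share one interaction matrix with
unit diagonal, subject to a constant intra-layer delay $\tau_1$ and a constant
cross-layer delay $\tau_2$. If the delay-free network achieves a consensus, we
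prove that so does the delayed network for all $0\le\tau_1\le\tau_2<\tau^*$,
where $\tau^*$ is the explicit margin for equal delays. This bound is optimal
and does not require weak cross-layer coupling. It holds on directed graphs with
a spanning tree, and on connected undirected graphs even when each link has its
own ordered pair of delays. For connected undirected graphs and delays common to
all links, we also prove that no interaction pattern allows consensus unless
$\lambda_n\tau_1<\pi/2$, where $\lambda_n$ is the largest Laplacian eigenvalue.
In that setting we obtain a necessary and sufficient condition for every pattern
and every pair of delays, involving at most three frequencies per mode.
\end{abstract}

\section{Introduction}

In a multilayer network, each agent holds several state variables, one per
layer. A disagreement between two neighbors in one layer drives that layer
(intra-layer interaction) and may drive the others as well (cross-layer
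interaction). Matrix-weighted consensus \cite{Trinh} is a basic model of such
dynamics. Since the two kinds of information may travel through different
channels, their delays need not be equal.

For a single undirected layer, the delay margin is $\pi/(2\lambda_n)$
\cite{Olfati}, and the same bound covers link-dependent constant delays
\cite{Bliman}. Vu et al.\ \cite{Vu} studied multilayer networks with a repeated
interaction pattern, an intra-layer delay $\tau_1$ and a cross-layer delay
$\tau_2$. Their main result \cite[Thm.~4]{Vu} assumes an undirected graph and a
cross-layer matrix of spectral radius less than one. It gives consensus when
$\tau_1\le\tau_2<\max\{\tau_{\max}/\sqrt2,\tau'_{\max}\}$, where $\tau_{\max}$ is
a bound for equal delays and $\tau'_{\max}\le\tau_{\max}$. The modes of this
network are two-delay equations with a complex coefficient. Scalar two-delay
equations with real coefficients were analyzed in \cite{HaleHuang,Ruan,Hata}.
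General methods describe the curves on which characteristic roots cross the
imaginary axis, either in the plane of the delays \cite{Gu,Cepeda} or in the
plane of a complex coefficient \cite{Zhou}. They produce the stability chart of
a given system, but do not by themselves give bounds valid for all graphs and
patterns.

This paper provides such bounds. First, assuming only that the delay-free
network achieves a consensus, we find the exact margin for $\tau_1\le\tau_2$
(Theorem~\ref{thm:margin}). This removes both the factor $\sqrt2$ and the
spectral radius hypothesis of \cite{Vu}. The result extends to directed graphs
and, on undirected graphs, to link-dependent delays. Second, for undirected
graphs and delays common to all links, we show that $\lambda_n\tau_1<\pi/2$ is
necessary for consensus (Theorem~\ref{thm:barrier}). Thus no cross-layer
coupling, whatever its strength or delay, can repair layers that fail on their
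own. Third, in the same setting, we characterize consensus for all patterns and
all $\tau_1,\tau_2\ge0$ (Theorem~\ref{thm:exact}), which answers
\cite[Problem~1]{Vu}. The root count in this last step is classical. The new
ingredients are Theorem~\ref{thm:barrier} and a uniform bound on the number of
crossing frequencies.

Section~\ref{sec:problem} describes the model. Section~\ref{sec:conditions}
states and proves the consensus conditions. Section~\ref{sec:two} treats
two-layer networks, and Section~\ref{sec:conclusion} gives conclusions.

\section{Problem formulation}\label{sec:problem}

Consider $n\ge2$ agents with states $\m x_i\in\mathbb R^d$, $d\ge2$, on a graph
$\mc G=(\mc V,\mc E)$ with Laplacian $\m L$. The stacked state obeys
\begin{equation}\label{eq:net}
\dot{\m x}(t)=-(\m L\otimes\m I_d)\m x(t-\tau_1)-(\m L\otimes\Ac)\m x(t-\tau_2),
\end{equation}
with constant delays $\tau_1,\tau_2\ge0$. The network \emph{achieves a
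consensus} if $\m x_i(t)-\m x_j(t)\to\m 0$ for all $i,j$ and all continuous
initial functions. We use the two assumptions of \cite{Vu}.

\begin{Assumption}\label{as:graph}
$\mc G$ is undirected and connected.
\end{Assumption}
\begin{Assumption}\label{as:pattern}
Every link carries the matrix $\m A=\m I_d+\Ac$, where
$\Ac\in\mathbb R^{d\times d}$ has zero diagonal.
\end{Assumption}

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $\m L$. Let
$\mu_1,\dots,\mu_d$ be those of $\Ac$, and put $\zeta_k=1+\mu_k$. The $\mu_k$ are
closed under conjugation, and Assumption~\ref{as:pattern} gives
\begin{equation}\label{eq:trace}
\mu_1+\dots+\mu_d=0 .
\end{equation}

Theorem~\ref{thm:margin} also covers two extensions. In the first, $\mc G$ is a
directed graph with a spanning tree, so that $\lambda_2,\dots,\lambda_n$ are
complex numbers with positive real parts. In the second, $\mc G$ is undirected
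and each link $\ell\in\mc E$ has its own constant delays, shared by its two ends:
\begin{equation}\label{eq:links}
\dot{\m x}(t)=-\sum_{\ell\in\mc E}\big[(\m L_\ell\otimes\m I_d)\m x(t-\tau_1^\ell)
+(\m L_\ell\otimes\Ac)\m x(t-\tau_2^\ell)\big].
\end{equation}
Here $\m L_\ell\succeq0$ is the Laplacian of the single link $\ell$, and
$\sum_\ell\m L_\ell=\m L$.

\begin{Problem}
Find the largest $T$ such that \eqref{eq:net} achieves a consensus whenever
$0\le\tau_1\le\tau_2<T$. Under Assumptions~\ref{as:graph} and \ref{as:pattern},
find all pairs $(\tau_1,\tau_2)$ for which it achieves a consensus.
\end{Problem}

Throughout, $\jmath^2=-1$ and $\arg$ takes values in $(-\pi,\pi]$. RHP stands for
right half-plane. An entire function is \emph{stable} if it has no zero in the
closed RHP. We use three standard facts.
\begin{itemize}
\item[(F1)] A linear retarded system is asymptotically stable if and only if its
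characteristic function is stable \cite{HVL}. Pass to the quotient by the
consensus space and triangularize $\m L$ and $\Ac$. Then, as in
\cite[Lemma~1]{Vu}, \eqref{eq:net} achieves a consensus if and only if the
\emph{modes} $s+\lambda_i(e^{-\tau_1s}+\mu_ke^{-\tau_2s})$, $2\le i\le n$,
$1\le k\le d$, are all stable.
\item[(F2)] For complex matrices $\m B_r$ and $\theta_r\ge0$, the zeros of
$\det(s\m I+\sum_r\m B_re^{-\theta_rs})$ in the closed RHP satisfy
$|s|\le\sum_r\|\m B_r\|$. By Rouch\'e's theorem, stability is therefore an open
condition on $(\m B_r,\theta_r)$, and the number of zeros in the open RHP changes
only through zeros on the imaginary axis (cf.\ \cite{Ruan}).
\item[(F3)] The function $s+e^{-hs}$ is stable for $0\le h<\pi/2$, and has a zero
in the open RHP for $h>\pi/2$ \cite{Hayes}.
\end{itemize}

\section{Consensus conditions}\label{sec:conditions}

\subsection{The exact margin for ordered delays}

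Without delays, consensus means $\re(\lambda_i\zeta_k)>0$ for all $i\ge2$ and all
$k$. By conjugate symmetry, this is equivalent to
\begin{equation}\label{eq:free}
|\arg\lambda_i|+|\arg\zeta_k|<\pi/2\qquad(2\le i\le n,\ 1\le k\le d).
\end{equation}
For an undirected graph, \eqref{eq:free} says that $-\m A$ is Hurwitz. Define
\begin{equation}\label{eq:taustar}
\tau^*=\min_{i\ge2,\ k}\ \frac{\pi/2-|\arg\lambda_i|-|\arg\zeta_k|}{|\lambda_i|\,|\zeta_k|}.
\end{equation}
This is the classical margin for $\tau_1=\tau_2$ \cite{Hara}. The next lemma
controls unequal delays.

\begin{Lemma}\label{lem:point}
Let $\zeta=1+\mu$ satisfy $\re\zeta>0$. Put $c=\pi/2-|\arg\zeta|$, let
$\beta\in(-c,c)$, and set
\[
M=\max\Big\{\frac{|\zeta|}{c-|\beta|},\ \frac1{\pi/2-|\beta|}\Big\}.
\]
For $0\le\theta_1\le\theta_2\le\theta$, let
$z=e^{-\jmath\beta}(e^{-\jmath\theta_1}+\mu e^{-\jmath\theta_2})$.
\begin{itemize}
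\item[(a)] If $\theta<c-|\beta|$, then $z\ne0$ and $-\pi/2<\arg z<\pi/2+|\beta|$.
\item[(b)] If $\theta\ge c-|\beta|$, then $-\im z\le M\theta$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Write
\[
e^{\jmath\beta}z=\zeta e^{-\jmath\theta_2}+\jmath\int_{\theta_1}^{\theta_2}e^{-\jmath t}\,dt .
\]
The first term lies in the open convex sector of arguments
$(-\pi/2+|\beta|,\pi/2)$. The second lies in the closed first quadrant. Hence the
sum lies in the same open sector, and (a) follows.

(b) Let $\mu=a+\jmath b$, $t_1=\theta_1+\beta$ and $t_2=\theta_2+\beta$. Then
$-\pi/2<t_1\le t_2$ and
\[
-\im z=\sin t_1+a\sin t_2-b\cos t_2 .
\]
If $t_2\le\pi/2$, then $\sin t_1\le\sin t_2$, so
$-\im z\le|\zeta|\le M(c-|\beta|)\le M\theta$.

Otherwise $t_2=\pi/2+u$ with $u>0$. Then $\theta\ge\pi/2-|\beta|+u$ and
$-\im z\le1+a\cos u+b\sin u$. If $u\le\pi/2$, we have
\[
1+a\cos u\le\max\{1,|\zeta|\}\le M(\pi/2-|\beta|),\qquad
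|b|=|\zeta|\cos c\le Mc\cos c\le M,
\]
and so $-\im z\le M\theta$.

If $u>\pi/2$, we use $-\im z\le1+|\mu|$, and it suffices to show
$|\mu|\le M\pi/2$. Note that $|\mu|^2=(|\zeta|-\sin c)^2+\cos^2c$. If
$|\zeta|\le2\sin c$, then $|\mu|\le1\le M\pi/2$. If $|\zeta|>2\sin c$, then
$|\zeta|>c$, so $M>1$ and
$|\mu|\le|\zeta|+\cos c\le Mc+(\pi/2-c)\le M\pi/2$.
\end{proof}

\begin{Theorem}\label{thm:margin}
Suppose that Assumption~\ref{as:pattern} holds, that $\mc G$ is a directed or
undirected graph with a spanning tree, and that the delay-free network achieves a
consensus.
\begin{itemize}
\item[(i)] The system \eqref{eq:net} achieves a consensus whenever
$0\le\tau_1\le\tau_2<\tau^*$.
\item[(ii)] If $\mc G$ is undirected, the system \eqref{eq:links} achieves a
consensus whenever $0\le\tau_1^\ell\le\tau_2^\ell<\tau^*$ for every link $\ell$.
\item[(iii)] Consensus fails when all delays equal $\tau^*$. Hence the bound in
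(i) and (ii) is optimal for every such graph and pattern.
\end{itemize}
\end{Theorem}

\begin{proof}
Write $\lambda_i=|\lambda_i|e^{-\jmath\beta_i}$, and let $M_{ik}$ be the constant
of Lemma~\ref{lem:point} for $\mu_k$ and $\beta_i$. By \eqref{eq:trace}, some
eigenvalue of $\m A$ has modulus at least one. Therefore
$\tau^*\le(\pi/2-|\beta_i|)/|\lambda_i|$ for every $i\ge2$. Together with
\eqref{eq:taustar}, this gives
\begin{equation}\label{eq:M}
|\lambda_i|M_{ik}\tau^*\le1 .
\end{equation}
The hypotheses of (i) and (ii) persist when all delays are multiplied by a common
factor in $[0,1]$. By (F2), it is thus enough to exclude characteristic roots
$\jmath\omega$. The value $\omega=0$ is impossible since $\lambda_i\zeta_k\ne0$.
By conjugation we may assume $\omega>0$.

(i) A root $\jmath\omega$ of the mode $(i,k)$ gives $|\lambda_i|z=-\jmath\omega$,
with $z$ as in Lemma~\ref{lem:point} for $\theta_1=\omega\tau_1$ and
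$\theta_2=\theta=\omega\tau_2$. Case (a) is impossible because $\arg z=-\pi/2$.
Case (b) and \eqref{eq:M} give
$\omega\le|\lambda_i|M_{ik}\omega\tau_2<\omega$, a contradiction.

(ii) We use a quadratic form, as in the scalar case \cite{Bliman}. After
triangularizing $\Ac$, a root $\jmath\omega$ of the disagreement dynamics yields
an index $k$ and a unit vector $\m v\perp\m 1_n$ in $\mathbb C^n$ such that
\[
\jmath\omega\m v+\sum_\ell z_\ell\m L_\ell\m v=\m 0,\qquad
z_\ell=e^{-\jmath\omega\tau_1^\ell}+\mu_ke^{-\jmath\omega\tau_2^\ell}.
\]
The numbers $w_\ell=\m v^*\m L_\ell\m v\ge0$ satisfy
$0<\sum_\ell w_\ell\le\lambda_n$ and $\sum_\ell w_\ell z_\ell=-\jmath\omega$.
Apply Lemma~\ref{lem:point} with $\beta=0$ and
$\theta=\omega\max_\ell\tau_2^\ell$. In case (a), every $z_\ell$ has positive
real part, which is impossible. In case (b),
$\omega\le\lambda_nM_{nk}\theta<\omega$, which is impossible too.

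(iii) By conjugate symmetry, the minimum in \eqref{eq:taustar} is attained with
$\arg\lambda_i\le0$ and $\arg\zeta_k\le0$. Then $s=\jmath|\lambda_i\zeta_k|$ is a
zero of $s+\lambda_i\zeta_ke^{-\tau^*s}$.
\end{proof}

\begin{Remark}
With $c_k=\pi/2-|\arg\zeta_k|$, the constants of \cite{Vu} are
\[
\tau_{\max}=\frac{\min_kc_k}{\lambda_n\max_k|\zeta_k|},\qquad
\tau'_{\max}=\frac{\min_kc_k}{\lambda_n\max_k(1+|\re\mu_k|+|\im\mu_k|)} .
\]
Thus $\tau'_{\max}\le\tau_{\max}\le\tau^*$, and Theorem~\ref{thm:margin} contains
both parts of \cite[Thm.~4]{Vu}. If $\Ac$ is one half of a $3\times3$ cyclic
permutation matrix, then $\lambda_n\tau^*=\pi/3$, whereas
$\lambda_n\tau_{\max}=2\pi/9$. In particular, the equal-delay condition
$\tau<\tau_{\max}$ of \cite[Lemma~4]{Vu} is sufficient but not always necessary.
\end{Remark}

\subsection{A universal bound on the intra-layer delay}

From now on, $\mc G$ is undirected and the delays are common to all links, in
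either order. After the substitution $s\mapsto\lambda_is$, the mode $(i,k)$ becomes a
positive multiple of
\[
f_\mu(s)=P(s)+\mu e^{-h_2s},\qquad P(s)=s+e^{-h_1s},
\]
where $\mu=\mu_k$, $h_1=\lambda_i\tau_1$ and $h_2=\lambda_i\tau_2$. Note that
$f_\mu$ is stable if and only if $f_{\bar\mu}$ is.

A single mode can be stable for arbitrarily large $h_1$, for example when $\mu=1$
and $h_2=0$. We show that this never happens for all eigenvalues of a traceless
matrix at once. We first record a form of the Nyquist count.

\begin{Lemma}\label{lem:wind}
Let $K(\omega)=R(\omega)e^{-\jmath\Theta(\omega)}\ne1$ on a compact interval,
with $R>0$ and $\Theta$ continuous. Suppose that $R<1$ at both ends, and that
$\{R\ge1\}$ is a finite disjoint union of intervals $[u_r,v_r]$, $u_r\le v_r$.
Then the curve $1-K$, traversed with increasing $\omega$ and closed within the
open RHP, makes
\[
\sum_r\Big(\Big\lfloor\frac{\Theta(v_r)}{2\pi}\Big\rfloor-\Big\lfloor\frac{\Theta(u_r)}{2\pi}\Big\rfloor\Big)
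\]
clockwise turns around the origin.
\end{Lemma}

\begin{proof}
Where $R\le1$ we have $\re(1-K)>0$, so $\arg(1-K)$ is continuous there. On
$[u_r,v_r]$ we have $1-K=-K(1-1/K)$ and $\re(1-1/K)>0$. Hence
$\pi-\Theta+\arg(1-1/K)$ is a continuous argument of $1-K$ on this interval. At
an endpoint, $R=1$ and $\Theta=2\pi N+t$ with $N\in\mathbb Z$ and $0<t<2\pi$.
There the continuous argument equals $(\pi-t)/2-2\pi N=\arg(1-K)-2\pi N$. Summing
over $r$ gives the formula.
\end{proof}

\begin{Lemma}\label{lem:sign}
Let $h_1\ge\pi/2$ and $h_2\ge0$. If $\re\mu\le0\le\re\mu'$, then $f_\mu$ and
$f_{\mu'}$ are not both stable.
\end{Lemma}

\begin{proof}
Suppose that both are stable. By openness (F2) and conjugation, we may assume
\[
h_1>\pi/2,\quad h_2>0,\quad\re\mu<0<\re\mu',\quad\im\mu<0,\quad\im\mu'<0,\quad|\mu|\ne1 .
\]
We reach a contradiction in each of four cases.

\medskip\noindent\emph{Case 1: $h_2\ge h_1/2$.}
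We use an inequality of Hermite--Biehler type (cf.\ \cite{Levin}). Let
$H=\max\{h_1,h_2\}$ and let $f=f_\nu$ be stable. The function
$B(s)=e^{-Hs}\overline{f(-\bar s)}/f(s)$ is analytic and bounded on the closed
RHP, and $|B|=1$ on the imaginary axis. By the Phragm\'en--Lindel\"of principle,
$|B|\le1$. Differentiating $\log|B|$ with respect to $\re s$ on the axis gives
$\re(f'/f)\ge-H/2$ there. Since $f'/f\to0$ at infinity in the closed RHP, the
minimum principle gives $\re(f'/f)>-H/2$ in the open RHP.

By (F3), $P$ has a zero $s_0$ in the open RHP. Put $Z=P'(s_0)e^{h_2s_0}$. For
$\nu\ne0$ we have $f'(s_0)/f(s_0)=Z/\nu-h_2$, and therefore
$\re(Z/\nu)>h_2-H/2\ge0$. Adding the same inequality for $\bar\nu$ gives
$\re Z\cdot\re\nu>0$. This cannot hold for both $\nu=\mu$ and $\nu=\mu'$.

\medskip
In the remaining cases $h_2<h_1/2$. Put $\delta=h_1-h_2>h_2$ and
$F(s)=se^{h_2s}+e^{-\delta s}$, so that $e^{h_2s}f_\nu(s)=F(s)+\nu$. Write
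$F(\jmath\omega)=X(\omega)+\jmath Y(\omega)$, where
\[
X(\omega)=\cos\delta\omega-\omega\sin h_2\omega,\qquad
Y(\omega)=\omega\cos h_2\omega-\sin\delta\omega .
\]
Let $\omega_0=\pi/(2h_1)<1$. Since $\delta\omega_0+h_2\omega_0=\pi/2$, we have
\begin{equation}\label{eq:XY}
X\ge0\ \text{ on }[0,\omega_0],\qquad Y(\omega_0)=(\omega_0-1)\cos h_2\omega_0<0 .
\end{equation}

\medskip\noindent\emph{Case 2: $Y(\omega')>0$ for some $\omega'\in(0,\omega_0)$.}
We show that $f_{\mu'}$ is not stable. First,
$\omega'>\sin\delta\omega'\ge2\delta\omega'/\pi$, so $h_2<\delta<\pi/2$. For
$0<\omega<\min\{\pi/\delta,\pi/(2h_2)\}$, the sign of $Y$ is that of
\[
\Lambda(\omega)=\log\frac{\omega\cos h_2\omega}{\sin\delta\omega}
=-\log\delta+\sum_{m\ge1}C_m\big(\delta^{2m}-(4^m-1)h_2^{2m}\big)\omega^{2m}.
\]
Here $C_m=m^{-1}\sum_{r\ge1}(r\pi)^{-2m}>0$. The expansion follows from
$-\log(\sin x/x)=\sum_mC_mx^{2m}$ and $\cos x=\sin2x/(2\sin x)$.

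As $\Lambda(\omega')>0>\Lambda(\omega_0)$, we have $\Lambda'(\xi)<0$ for some
$\xi<\omega_0$. So some coefficient in the sum is negative; let $m_0$ be the first
such index. The sequence $(4^m-1)^{1/(2m)}$ increases to $2$. Hence
$\delta<2h_2$, and all coefficients from $m_0$ on are negative. Consequently
$\omega^{1-2m_0}\Lambda'(\omega)$ is nonincreasing, and $\Lambda$ decreases on
$[\xi,\pi/(2h_2))$. Thus $Y<0$ on $[\omega_0,\pi/(2h_2))$.

On $[\pi/(2h_2),\pi/\delta]$, both terms of $Y$ are nonpositive. On
$[\pi/\delta,\pi/h_2]$, we have $\omega>2$ and
$\pi/2\le\delta\omega/2\le h_2\omega\le\pi$, so
\[
|\sin\delta\omega|\le2|\cos(\delta\omega/2)|\le-\omega\cos h_2\omega .
\]
Altogether, $Y\le0$ on $[\omega_0,\pi/h_2]$.

Let $\mc S=\{\re s>0,\ 0<\im s<\pi/h_2\}$, and let $\mc Q$ be the open second
quadrant. The image $F(\partial\mc S)$ misses $\mc Q$. On the imaginary side this
follows from \eqref{eq:XY} and the sign of $Y$. On the bottom side $F$ is real,
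and on the top side $\im F\le1-\pi/h_2<0$. The map $F$ is open, and it is proper
on $\overline{\mc S}$ because $|F(s)|\ge|s|-1$ there. Hence $F(\mc S)\cap\mc Q$ is
open and closed in $\mc Q$. It contains $F(\sigma+3\pi\jmath/(4h_2))$ for large
real $\sigma$, so it equals $\mc Q$. Since $-\mu'\in\mc Q$, the function
$f_{\mu'}$ has a zero in $\mc S$.

\medskip\noindent\emph{Case 3: $Y\le0$ on $(0,\omega_0)$ and $|\mu|<1$.}
We show that $f_\mu$ is not stable. Write $\mu=a+\jmath b$ with $a,b<0$, and let
$G(s)=e^{-h_1s}+\mu e^{-h_2s}$. Then $\re G(0)>0$ and
$\re G(\jmath\omega_0)=a\cos h_2\omega_0+b\sin h_2\omega_0<0$. So
$f_\mu(\jmath\omega)=\jmath y$ for some $\omega\in(0,\omega_0)$ and some real $y$.
Taking imaginary parts in $e^{h_2s}f_\mu=F+\mu$ gives
$y\cos h_2\omega=Y(\omega)+b<0$, so $y<0$. Hence $s+tG(s)$ vanishes at
$\jmath\omega$ for $t=t_0:=\omega/(\omega-y)\in(0,1)$.

Now let $\jmath w$ be any imaginary zero of $s+tG(s)$, with $t>0$. Then $w\ne0$.
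Put $p=e^{-\jmath h_1w}$ and $q=\mu e^{-\jmath h_2w}$, so that
$p+q=-\jmath w/t$. Since $\re q=-\re p$ and $|q|<|p|$, we have
$|\im q|<|\im p|$. As $h_2<h_1$, both $\im p$ and $\im(h_1p+h_2q)$ have the sign
of $-w$. The zero is therefore simple, and implicit differentiation gives
\[
\re\Big(\frac{ds}{dt}\Big)^{-1}
=\re\frac{t\,(1-t(h_1p+h_2q))}{\jmath w}=-\frac{t^2\im(h_1p+h_2q)}{w}>0 .
\]
Thus zeros cross the axis only from left to right as $t$ increases. One crosses
at $t_0<1$, so by (F2) the function $f_\mu=s+G$ has a zero in the open RHP.

\medskip\noindent\emph{Case 4: $|\mu|>1$.}
Write $\mu=\rho e^{-\jmath\phi}$ with $\rho>1$ and $\pi/2<\phi<\pi$. Put
\[
E(s)=s+\mu e^{-h_2s},\qquad K=-e^{-h_1s}/E,\qquad\psi=h_2\im s+\phi,
\]
so that $f_\mu=E(1-K)$. Consider the rectangle $0\le\re s\le\rho+2$,
$0\le\psi\le2\pi$. On its top, bottom and right sides, $\re E>|e^{-h_1s}|$. So $E$
and $1-K$ both have positive real part on these three sides.

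On the left side, $E=\jmath\omega+\rho e^{-\jmath\psi}$. We have $\im E<0$ for
$\psi\in[0,\phi]$, $\re E<0$ for $\psi\in[\phi,\pi]$, and $\im E>0$ for
$\psi\in[\pi,2\pi]$. Thus $E$ avoids $[0,\infty)$ and makes one clockwise turn as
$\omega$ increases. Write $E=-|E|e^{-\jmath\gamma}$ with $|\gamma|<\pi$. Then
$K=|E|^{-1}e^{-\jmath\Theta}$ with $\Theta=h_1\omega-\gamma$.

Since $|E|^2=\omega^2-2\rho\omega\sin\psi+\rho^2$, the set $\{|E|\le1\}$ lies in
the range $\phi<\psi<\pi$. There $\omega>0$, and the set is given by
$\omega+(\rho^2-1)/\omega-2\rho\sin\psi\le0$. The left-hand side is convex in
$\omega$, so the set is empty or an interval $[\omega_-,\omega_+]$.

Since $f_\mu$ has no zero in the rectangle, $1-K$ must cancel the turn of $E$. By
Lemma~\ref{lem:wind}, the interval is nonempty and there is an integer $N$ with
\begin{equation}\label{eq:N}
h_1\omega_+-\gamma_+<2\pi N\le h_1\omega_--\gamma_- .
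\end{equation}
Subscripts $\pm$ denote values at $\omega_\pm$. In particular
$\omega_-<\omega_+$. At these two points $|E|=1$, so
\begin{equation}\label{eq:ends}
\cos\gamma_\pm=-\rho\cos\psi_\pm>0,\qquad\sin\gamma_\pm=\omega_\pm-\rho\sin\psi_\pm .
\end{equation}
Both right-hand sides increase with $\omega$ for $\phi<\psi<\pi$. We may therefore
write
\[
\gamma_\pm=-\kappa\pm\eta,\qquad\omega_\pm=\hat\omega\pm\varepsilon,\qquad
0<\kappa,\eta<\pi/2,\quad\varepsilon>0 .
\]

We have $h_1\omega_+>\gamma_+$. This is clear if $\gamma_+\le0$, and otherwise
$h_1\omega_+>\frac\pi2\sin\gamma_+\ge\gamma_+$ by \eqref{eq:ends}. Hence $N\ge1$,
and \eqref{eq:N} gives $h_1\hat\omega>3\pi/2$ and $h_1\varepsilon<\eta$.
Consequently
\begin{equation}\label{eq:eps}
\varepsilon<\frac{2\eta}\pi,\qquad
\frac\varepsilon{\hat\omega}<\frac{2\eta}{3\pi}\le\frac{\sin\eta}3 .
\end{equation}
The function $-\rho\cos(h_2\omega+\phi)$ is positive and concave on
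$[0,\omega_+]$. So $\cos\gamma_+/\cos\gamma_-\le\omega_+/\omega_-$, which is
equivalent to $\tan\kappa\tan\eta\le\varepsilon/\hat\omega$. With \eqref{eq:eps},
this yields $\tan\kappa\le\frac13\cos\eta$.

Next, \eqref{eq:ends} gives $\omega_\pm^2-2\omega_\pm\sin\gamma_\pm+1=\rho^2$.
Subtracting these two identities, we obtain
$\hat\omega\varepsilon=\hat\omega\cos\kappa\sin\eta-\varepsilon\sin\kappa\cos\eta$.
Using \eqref{eq:eps} and $\sec\kappa\le1+\frac12\tan^2\kappa$, we find
\[
\sin\eta=\varepsilon\sec\kappa+\frac\varepsilon{\hat\omega}\tan\kappa\cos\eta
<\frac{2\eta}\pi\Big(1+\frac{\cos^2\eta}{18}+\frac{\cos^2\eta}9\Big)
\le\frac{2\eta}\pi\Big(1+\frac{\cos\eta}6\Big).
\]
On the other hand, $\sin\eta/\eta=\int_0^1\cos(t\eta)\,dt$ is concave on
$[0,\pi/2]$, so it lies above its chord:
\[
\frac{\sin\eta}\eta\ge\frac2\pi\Big(1+\Big(1-\frac2\pi\Big)\Big(\frac\pi2-\eta\Big)\Big)
\ge\frac2\pi\Big(1+\Big(1-\frac2\pi\Big)\cos\eta\Big).
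\]
Since $1-2/\pi>1/6$, the last two displays contradict each other.
\end{proof}

\begin{Theorem}\label{thm:barrier}
Suppose that Assumptions~\ref{as:graph} and \ref{as:pattern} hold. If
\eqref{eq:net} achieves a consensus for a pair $\tau_1,\tau_2\ge0$, then
$\lambda_n\tau_1<\pi/2$. The constant $\pi/2$ is optimal.
\end{Theorem}

\begin{proof}
By \eqref{eq:trace}, $\Ac$ has eigenvalues $\mu,\mu'$, possibly equal, with
$\re\mu\le0\le\re\mu'$. Apply (F1) and Lemma~\ref{lem:sign} to the modes with
$i=n$. If $\Ac$ is nilpotent, then (F3) gives consensus whenever
$\lambda_n\tau_1<\pi/2$, so the constant cannot be lowered.
\end{proof}

\subsection{A necessary and sufficient condition for arbitrary delays}

By Theorem~\ref{thm:barrier}, only $0\le h_1<\pi/2$ needs to be considered. The
possible positive crossing frequencies of $f_\mu$ are the roots of
$|P(\jmath\omega)|=|\mu|$, that is,
\begin{equation}\label{eq:freq}
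\omega^2-2\omega\sin h_1\omega+1=|\mu|^2,\qquad\omega>0 .
\end{equation}

\begin{Lemma}\label{lem:three}
If $0\le h_1<\pi/2$, then \eqref{eq:freq} has at most three roots, counted with
multiplicity. If moreover $|\mu|<1$, it has either none or two.
\end{Lemma}

\begin{proof}
The case $h_1=0$ is clear, so let $h_1>0$. Put $\rho=|\mu|$ and
$u(\omega)=\omega+(1-\rho^2)/\omega-2\sin h_1\omega$. The positive zeros of $u$
are the roots of \eqref{eq:freq}, and they satisfy $|\omega-\rho|\le1$. On this
range, $y(\omega)=\cos(h_1(\omega-\rho))$ is positive, and
\[
\frac{\big(y^2(u/y)'\big)'}{y}=u''+h_1^2u
=h_1^2\omega+(1-\rho^2)\Big(\frac{h_1^2}\omega+\frac2{\omega^3}\Big).
\]
The right-hand side is positive if $\rho\le1$, and has a positive derivative if
$\rho>1$. So it has at most one zero, which is simple. Applying Rolle's theorem
twice shows that $u$ has at most three positive zeros. If $\rho<1$, then $u>0$
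near $0$ and near $\infty$, so their number is even.
\end{proof}

For a mode with $h_1<\pi/2$, list the roots of \eqref{eq:freq} with multiplicity
as $\omega_1\ge\dots\ge\omega_m$, where $0\le m\le3$. They do not depend on
$\tau_2$. Define
\[
\vartheta(\omega)=\arg P(\jmath\omega),\qquad
\Psi^\pm(\omega)=\frac{h_2\omega+\vartheta(\omega)+\pi\pm\arg\mu}{2\pi}.
\]

\begin{Theorem}\label{thm:exact}
Suppose that Assumptions~\ref{as:graph} and \ref{as:pattern} hold, and let
$\tau_1,\tau_2\ge0$. The system \eqref{eq:net} achieves a consensus if and only
if $\lambda_n\tau_1<\pi/2$ and every mode $(i,k)$ satisfies the following.
\begin{itemize}
\item[(a)] $\mu_k\ne-1$, and none of the numbers $\Psi^\pm(\omega_r)$,
$1\le r\le m$, is an integer.
\item[(b)] $\displaystyle\sum_{r=1}^m(-1)^{r-1}
\big(\lfloor\Psi^+(\omega_r)\rfloor+\lfloor\Psi^-(\omega_r)\rfloor\big)=0$.
\end{itemize}
An empty sum is zero.
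\end{Theorem}

\begin{proof}
By Theorem~\ref{thm:barrier}, we may assume $\lambda_n\tau_1<\pi/2$. Then $P$ is
stable for each mode, by (F3). If $\mu=0$, then $m=0$ and $f_\mu=P$, so the claim
holds for this mode. Let $\mu\ne0$.

If $P(\jmath\omega)$ is real, then $|\omega|=|\sin h_1\omega|\le1$, and so
$P(\jmath\omega)=\cos h_1\omega>0$. Hence $\vartheta$ is continuous and odd on
$\mathbb R$, and $\Psi^-(-\omega)=1-\Psi^+(\omega)$. Write $f_\mu=P(1-K)$ with
$K=-\mu e^{-h_2s}/P$. The function $K$ is analytic on the closed RHP and tends to
zero at infinity there. On the axis,
\[
K(\jmath\omega)=\frac{|\mu|}{|P(\jmath\omega)|}\,e^{-2\pi\jmath\Psi^-(\omega)} .
\]
Thus (a) says exactly that $f_\mu$ has no imaginary zero.

Assume (a). By the argument principle, the number of zeros of $f_\mu$ in the open
RHP is given by Lemma~\ref{lem:wind} with $\Theta=2\pi\Psi^-$. The set
$\{\omega:|P(\jmath\omega)|\le|\mu|\}$ is symmetric about the origin. A positive
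right endpoint $\omega$ of one of its intervals, together with the left endpoint
$-\omega$, contributes
\[
\lfloor\Psi^-(\omega)\rfloor-\lfloor1-\Psi^+(\omega)\rfloor
=\lfloor\Psi^-(\omega)\rfloor+\lfloor\Psi^+(\omega)\rfloor .
\]
A positive left endpoint contributes the same expression with the opposite sign,
and isolated points contribute nothing. The positive endpoints of nondegenerate
intervals are the roots of odd multiplicity. They alternate between right and
left, and the largest is a right endpoint. Roots of even multiplicity cancel in
(b). So the sum in (b) is the number of zeros of $f_\mu$ in the open RHP, and (F1)
completes the proof.
\end{proof}

Under the hypothesis $|\mu_k|<1$ of \cite{Vu}, the condition becomes a list of
forbidden intervals for $\tau_2$.

\begin{Corollary}\label{cor:weak}
Suppose that Assumptions~\ref{as:graph} and \ref{as:pattern} hold, and that
$|\mu_k|<1$ for all $k$. The system \eqref{eq:net} achieves a consensus if and
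only if $\lambda_n\tau_1<\pi/2$ and there is no mode $(i,k)$ with $m=2$ and no
integer $N$ such that
\begin{equation}\label{eq:windows}
\frac{(2N+1)\pi+\arg\mu_k-\vartheta(\omega_1)}{\omega_1}\le\lambda_i\tau_2\le
\frac{(2N+1)\pi+\arg\mu_k-\vartheta(\omega_2)}{\omega_2}.
\end{equation}
\end{Corollary}

\begin{proof}
Let $\lambda_n\tau_1<\pi/2$. By Lemma~\ref{lem:three}, $m\in\{0,2\}$, and modes
with $m=0$ are stable. For $m=2$, put $\Phi_r=h_2\omega_r+\vartheta(\omega_r)$.
These two numbers do not depend on $\arg\mu$. If $\Phi_1<\Phi_2$, a suitable
choice of $\arg\mu$ with $|\mu|$ fixed would satisfy (a) and make the sum in (b)
negative. This is impossible, since the sum counts zeros. Hence
$\Phi_1\ge\Phi_2$. Conditions (a) and (b) then hold if and only if
$[\Phi_2,\Phi_1]$ contains no point of $\pi\pm\arg\mu_k+2\pi\mathbb Z$. As the
$\mu_k$ are closed under conjugation, one sign suffices. Solving for
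$h_2=\lambda_i\tau_2$ gives \eqref{eq:windows}.
\end{proof}

\begin{Remark}
Counting roots from crossing frequencies is the method of Cooke and van den
Driessche \cite{Cooke}. In general, it requires the number of unstable zeros of
$P$ and all roots of \eqref{eq:freq}, and both numbers can grow without bound
with $h_1$. Theorem~\ref{thm:barrier} and Lemma~\ref{lem:three} reduce them to
zero and at most three, uniformly over all graphs and patterns satisfying
Assumptions~\ref{as:graph} and \ref{as:pattern}.
\end{Remark}

\section{Two-layer networks and examples}\label{sec:two}

Let $d=2$ and $\m A=\begin{bmatrix}1&a^{12}\\a^{21}&1\end{bmatrix}$, and put
$p=a^{12}a^{21}$. Then $\mu_{1,2}=\pm\sqrt p$, and $-\m A$ is Hurwitz exactly when
$p<1$. Theorem~\ref{thm:margin} takes the following form.

\begin{Corollary}
Under Assumption~\ref{as:graph} and for $p<1$, the exact margin for
$\tau_1\le\tau_2$ is
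\[
\tau^*=\frac{\pi}{2\lambda_n(1+\sqrt p)}\quad(0\le p<1),\qquad
\tau^*=\frac{\arctan(1/\sqrt{-p})}{\lambda_n\sqrt{1-p}}\quad(p<0).
\]
\end{Corollary}

For $0\le p<1$, this coincides with the bound of \cite[Thm.~4(ii)]{Vu}. For
$p=-b^2$ with $0<b<1$, it exceeds the better bound of that theorem by the factor
$(1+b)/\sqrt{1+b^2}$. For $p\le-1$, that theorem does not apply.

\medskip\noindent\emph{The order of the delays matters.}
Let $p=-1/16$, so that $\lambda_n\tau^*=4\arctan(4)/\sqrt{17}\approx1.286$. Take
$\tau_2=0$ and $\lambda_n\tau_1=2\pi/5\approx1.257$. Then
$f_{-\jmath/4}(5\jmath/4)=0$ for $i=n$. Consensus fails although both delays are
below $\tau^*$. So the hypothesis $\tau_1\le\tau_2$ cannot be dropped from
Theorem~\ref{thm:margin}.

\medskip\noindent\emph{A longer cross-layer delay can restore consensus.}
Let $\mc G$ be complete, so that $\lambda_2=\dots=\lambda_n=n$. Take
\[
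a^{12}=a^{21}=\rho=\frac{13-6\sqrt3}5\approx0.522,\qquad
\tau_1=\tau^*=\frac{\pi}{2n(1+\rho)} .
\]
Substitution shows that the two roots of \eqref{eq:freq} are $\omega_1=1+\rho$
and $\omega_2=\frac23(1+\rho)$, with $h_1\omega_1=\pi/2$ and $h_1\omega_2=\pi/3$.
The phases are $\vartheta(\omega_1)=\pi/2$ and
$\vartheta(\omega_2)=\arctan\frac{24-13\sqrt3}5\approx0.2884$. By
Corollary~\ref{cor:weak}, consensus fails exactly when
\[
2N-1\le\tau_2/\tau_1\le3N-3\vartheta(\omega_2)/\pi\quad\text{for some integer }N\ge1 .
\]
Hence the network achieves a consensus if and only if $\tau_2<\tau_1$ or
$r_0\tau_1<\tau_2<3\tau_1$, where $r_0=3-3\vartheta(\omega_2)/\pi\approx2.725$.

\section{Conclusions}\label{sec:conclusion}

For a repeated interaction pattern with unit intra-layer weights that achieves a
consensus without delays, equal delays determine the exact margin in the range
$\tau_1\le\tau_2$. This holds on directed graphs with a spanning tree, and on
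connected undirected graphs also with link-dependent delays. On connected
undirected graphs with delays common to all links, consensus requires
$\lambda_n\tau_1<\pi/2$, and Theorem~\ref{thm:exact} decides every remaining case.
We have not described the full consensus region for directed graphs, nor treated
time-varying delays or patterns that differ between links.

\end{document}
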